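# The Effective Dimension Governs Metric Learning from Limited Preference Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the ideal point model, users rank items in $\mathbb R^d$ by their distance to a personal ideal point, measured in an unknown shared Mahalanobis metric. Wang, So and Vinayak proved that $d$ comparisons per user say nothing about this metric when the items are generic, and that it can be recovered when the items lie exactly on low-dimensional subspaces. Their negative result lets ideal points move arbitrarily far, and they left approximate subspaces open. We replace this dichotomy by a sharp threshold. Suppose that pseudo-ideal points are arbitrary vectors of norm at most $\zeta$, and that item differences have covariance $\Sigma$. For Gaussian items with any $\Sigma$ and polynomially many users, accuracy $\varepsilon$ requires asymptotically $\operatorname{tr}\Sigma(\Sigma+\varepsilon^2\zeta^{-2}I)^{-1}$ comparisons per user. A single ridge regression attains this threshold without knowing any subspaces. For non-Gaussian items, a constant multiple suffices under a fourth-moment condition. Noisy binary responses attain the same threshold when the spectrum is diffuse, and cost at most a logarithmic factor when the log-odds are bounded.

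## 1 Introduction

Item embeddings rarely come with a distance that agrees with human judgment. One way to learn such a distance is from preferences. In the ideal point model (Coombs, 1950), a user with ideal point $u$ favors $x$ over $x'$ when
$$\|x-u\|_M<\|x'-u\|_M ,$$
where the positive-definite matrix $M$ is common to all users. A crowd may be large, but each member answers few questions and brings $d$ new unknowns.

Wang, So and Vinayak (2024) asked whether $M$ can be learned from $o(d)$ comparisons per user. For generic items and $m\le d$ comparisons per user, they showed that every metric fits the data. For items on a union of $r$-dimensional subspaces, they showed that $r+1$ unquantized comparisons suffice, and they bounded the error from binary responses.

These results leave a gap. An arbitrarily small perturbation makes subspace-clustered items generic, so that the negative result applies. Yet their experiments show that recovery survives small perturbations, and they pose a theory for this case as future work. The explanation is that their negative result allows unbounded ideal points, whereas their statistical model bounds them. We therefore ask:

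> *When ideal points are bounded but otherwise arbitrary, how many comparisons per user does a given accuracy require?*

The answer is the effective dimension $d_\lambda=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$ at the scale $\lambda=\varepsilon^2/\zeta^2$. As $\zeta\to\infty$, it tends to the rank of $\Sigma$. This is $d$ for generic items and $r$ for items on a subspace, so both earlier thresholds are limits of one formula.

**Contributions**

1. We prove an impossibility result that controls how far ideal points must move. Slightly below $d_\lambda$ comparisons, a change of metric of size almost $\zeta\sqrt\lambda$ can be hidden exactly by shifts of norm $\zeta$ (Section 3).
2. Slightly above $d_\lambda$ comparisons, ridge regression has error almost $\zeta\sqrt\lambda$. For Gaussian items the leading constants match, and the two budgets differ by an additive polylogarithmic term. We also give a guarantee for general item distributions (Section 4).
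3. We extend recovery to binary responses. This supplies the missing guarantee for approximate subspaces (Section 5).

### 1.1 Related work

Xu and Davenport (2020) introduced simultaneous metric and preference learning, and Canal et al. (2022) gave guarantees for many users. The closest work is Wang et al. (2024), whose model and order of quantifiers we adopt: ideal points may depend on the items shown. This matters when, for example, items are displayed according to a user's taste. If one population instead faces all queries, the identification problem is different; see Merlo and de Paula (2017) on spatial voting.

Ideal points are incidental parameters in the sense of panel data analysis. That literature eliminates them exactly (Dano et al., 2025), orthogonalizes against them (Bonhomme et al., 2024), or corrects their bias, in some cases exponentially fast (Beyhum et al., 2026). In our main regime, each user has more unknowns than measurements, and exact elimination is impossible.

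The use of ridge regression and two-point bounds against a norm-bounded nuisance is known; see Donoho (1994), and Armstrong et al. (2020) for a scalar regression coefficient. The effective dimension comes from kernel regression (Zhang, 2005; Caponnetto and De Vito, 2007). The equation $d_\lambda=m$ and related spectral quantities govern minimum-norm interpolation and sketching (Bartlett et al., 2020; Dereziński et al., 2020; Hastie et al., 2022; Cheng and Montanari, 2024). We need estimates for every spectrum and for a target that depends on the design, so we prove them directly.

Our proofs use Gaussian integration by parts in the manner of Haff (1979). They also use leave-one-out concavity arguments (Mourtada, 2022; Mourtada and Rosasco, 2022) and the recursion for online ridge regression (Azoury and Warmuth, 2001).

## 2 Preliminaries

**The ideal point model.** For a pair $(x,x')$, put $\Delta=xx^\top-x'x'^\top$ and $\delta=x-x'$. With the pseudo-ideal point $v=-2Mu$, the *unquantized measurement* is
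$$\psi=\|x-u\|_M^2-\|x'-u\|_M^2=\langle\Delta,M\rangle+\langle\delta,v\rangle .$$
User $k$ compares $m$ pairs, called the user's *design*. Let $D_k\in\mathbb R^{m\times d}$ have rows $\delta_{ki}^\top$, and let $L_kA=(\langle\Delta_{ki},A\rangle)_{i\le m}$ for symmetric $A$. The user's measurements are
$$\psi_k=L_kM+D_kv_k,\qquad \|v_k\|\le\zeta .$$

**Clusters of items.** There are $n$ clusters, each with $K$ users. All pairs are drawn independently, and those of a user in cluster $c$ come from a distribution $\mathcal P_c$. Put
$$\Sigma_c=\mathbb E_{\mathcal P_c}\,\delta\delta^\top,\qquad \|A\|_c^2=\min_w\mathbb E_{\mathcal P_c}\big(\langle\Delta,A\rangle-\langle\delta,w\rangle\big)^2,\qquad \|A\|_{\rm av}^2=\frac1n\sum_c\|A\|_c^2 .$$
The seminorm $\|\cdot\|_c$ measures the effect of a change of metric on the comparisons in cluster $c$, after the best compensating shift of the ideal point.

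A cluster is *Gaussian* if $x,x'$ are independent $\mathcal N(0,\Sigma_c/2)$ vectors. Then $\|A\|_c=\|\Sigma_c^{1/2}A\Sigma_c^{1/2}\|_{\rm F}$ (Appendix A). Singular covariances are allowed.

**Definition 1.** For $\lambda>0$, the *effective dimension* of $\Sigma$ is $d_\lambda(\Sigma)=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$.

**Notation.** Throughout, $\eta\in(0,1/2)$ is a failure probability, $\tau\in(0,1/2]$ is a slack parameter, and
$$t=\lceil\log(8dmnK/\eta)\rceil .$$
The letter $C$ denotes a sufficiently large universal constant, which may change between occurrences. Unmarked norms are Euclidean or operator norms.

## 3 An impossibility result for bounded ideal points

To hide a change of metric $A$, user $k$ needs a shift $w_k$ with $D_kw_k=-L_kA$. Wang et al. show that this system is solvable for generic items. We determine when it has a short solution.

**Theorem 2.** *Let the clusters be Gaussian, and suppose that*
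$$m\le\min_c d_\lambda(\Sigma_c)-C\tau^{-2}t^4 .$$
*Fix a symmetric $A$ with $\max_c\|A\|_c\le(1-\tau)\zeta\sqrt\lambda$. With probability at least $1-\eta$ over the designs, there are vectors $w_k$ with $\|w_k\|\le\zeta$ such that, for every user $k$ and all $M$ and $v_k$,*
$$L_k(M+A)+D_k(v_k+w_k)=L_kM+D_kv_k .$$

See Appendix B for the proof. In particular, $(M+A,(w_k))$ and $(M-A,(-w_k))$ both obey the bound on pseudo-ideal points and give identical measurements. They also give identically distributed binary responses under any link function.

For $\Sigma=I/d$ and $m\le d-Ct^4$, choose $\tau=1/2$ and $d_\lambda=(d+m)/2$. Any two given metrics $M,M'$ can then be confused by shifts of norm at most $3\|M-M'\|_{\rm F}/\sqrt{d-m}$. Thus isotropic items do not need distant ideal points to be uninformative.

Theorem 2 concerns random designs and finitely many users. The next result covers all designs over a catalog, and hence infinitely many users with chosen queries.

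**Proposition 3.** *Draw a catalog of $N\ge2$ items independently from $\mathcal N(0,\Sigma/2)$, and suppose that $d_\lambda(\Sigma)\ge C(m\log N+\log(1/\eta))$. Let $\operatorname{osc}(A)$ be the maximum of $|\langle\Delta,A\rangle|$ over catalog pairs. With probability at least $1-\eta$, for every symmetric $A$ and every design $(L,D)$ of $m$ catalog pairs, there is a $w$ with*
$$LA+Dw=0,\qquad\|w\|\le3\operatorname{osc}(A)\sqrt{\frac{m}{\lambda\, d_\lambda(\Sigma)}} .$$

For fixed $A$, we have $\operatorname{osc}(A)\le C\log(N/\eta)\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm F}$ with probability at least $1-\eta$, by (5) below. Choosing the queries therefore saves at most a factor $C\log^2(N/\eta)$ in the budget.

## 4 Recovery without subspace structure

### 4.1 Joint ridge regression

To cover binary responses later, we allow observations
$$U_k=\psi_k+b_k+\xi_k .\tag{1}$$
Given the designs and parameters, $b_k$ is deterministic with $\|b_k\|_1\le\beta$. All coordinates of all the $\xi_k$ are independent and centered, with variance at most $\nu^2$. Unquantized measurements have $\beta=\nu=0$.

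> **Algorithm 1: Metric learning by ridge regression**
>
> **Input:** designs $(L_k,D_k)$, observations $U_k$, and a penalty $\gamma>0$.
>
> Minimize $\sum_k\big(\|U_k-L_kA-D_kw_k\|^2+\gamma\|w_k\|^2\big)$ over symmetric $A$ and vectors $(w_k)$.
>
> **Output:** the matrix $\hat M$ of any minimizer.

The algorithm takes no subspaces or cluster labels as input. Projecting $\hat M$ onto the positive semidefinite cone does not increase its Frobenius error.

### 4.2 Recovery guarantees

Write $\operatorname{err}=(\mathbb E\|\hat M-M\|_{\rm av}^2)^{1/2}$, where the expectation is over the noise in (1) only.

**Theorem 4.** *Let the clusters be Gaussian. Suppose that*
$$C\tau^{-1}\log(2m)\le\kappa\le m-\max_cd_\lambda(\Sigma_c),\qquad K\ge C\Big(\frac m{\tau\kappa}\Big)^2\Big(p+\log\frac{2n}\eta\Big),$$
*where $p\le d^2$ is the largest dimension spanned by the matrices $\Delta$ of one cluster. Take $\gamma=\lambda\kappa$. With probability at least $1-\eta$ over the designs, simultaneously for all $M$, all $\|v_k\|\le\zeta$ and all observations of the form (1),*
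$$\operatorname{err}\le(1+\tau)\,\zeta\sqrt\lambda+\frac{2\nu d}{\sqrt{\kappa nK}}+\frac{C\beta\log(2m)}{\kappa}.$$

In effect, each user spends $d_\lambda$ comparisons on the ideal point and contributes the remaining $\kappa$ to the metric. If constant factors are acceptable, Gaussianity can be dropped.

**Theorem 5.** *Suppose that in every cluster, each variable $X=\langle\Delta,A\rangle-\langle\delta,w\rangle$ satisfies $(\mathbb EX^4)^{1/2}\le h\,\mathbb EX^2<\infty$, where $h\ge1$. Let*
$$m\ge16h^2\max_cd_\lambda(\Sigma_c),\qquad K\ge Ch^2\big(p+\log(2n/\eta)\big),\qquad\gamma=\lambda m .$$
*With the same probability and uniformity as in Theorem 4,*
$$\operatorname{err}\le3\Big(\zeta\sqrt\lambda+\frac{\nu d}{\sqrt{mnK}}+\frac\beta{\sqrt m}\Big).$$

Both proofs are in Appendix C. Every distribution on a finite catalog satisfies the moment condition for some $h$.

### 4.3 The threshold

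Suppose that the clusters are Gaussian and share a nonzero spectrum. Let $\lambda(x)$ solve $d_\lambda=x$ when $0<x<\operatorname{rank}\Sigma_c$, and put $\lambda(x)=0$ for larger $x$. Given the designs, let $\varepsilon^*$ be the minimax error in $\|\cdot\|_{\rm av}$ from unquantized measurements, over all $M\succ0$ and $\|v_k\|\le\zeta$.

**Corollary 6.** *Let $\omega=C\tau^{-2}t^4<m$, and let $K$ satisfy the condition of Theorem 4 with $\kappa=\omega$. With probability at least $1-2\eta$,*
$$(1-\tau)\,\zeta\sqrt{\lambda(m+\omega)}\ \le\ \varepsilon^*\ \le\ (1+\tau)\,\zeta\sqrt{\lambda(m-\omega)} .$$

Note that $d_\lambda\le d_{\lambda/s}\le s\,d_\lambda$ for $s\ge1$. Hence the budget for accuracy $\varepsilon$ is $(1+o(1))\,d_{\varepsilon^2/\zeta^2}$ whenever this quantity is much larger than $t^4$. Three examples follow.

*Isotropic items.* If $\Sigma=I/d$ and both $m$ and $d-m$ are much larger than $t^4$, the minimax Frobenius error is $(1+o(1))\,\zeta\sqrt{d(d-m)/m}$.

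*Power-law spectra.* If $\Sigma$ has eigenvalues $j^{-\alpha}$ with $\alpha>1$, then $\varepsilon^*=\Theta(\zeta m^{-\alpha/2})$ for $t^4\ll m\le d/2$. These items are generic, yet $o(d)$ comparisons give vanishing error.

*Approximate subspaces.* Let $P_c$ project onto an $r$-dimensional subspace. Up to scale, the third experiment of Wang et al. uses
$$\Sigma_c=\frac1rP_c+\frac{\sigma^2}{d-r}(I-P_c),\qquad\text{so that}\qquad d_\lambda=\frac r{1+r\lambda}+\frac{\sigma^2}{\lambda+\sigma^2/(d-r)} .\tag{2}$$
For $r+t^4\ll m\ll d$, we obtain
$$\varepsilon^*=(1+o(1))\,\frac{\zeta\sigma}{\sqrt m}.$$

## 5 Approximate recovery from binary responses

Now each response $Y\in\{-1,1\}$ is drawn independently with $\Pr[Y=y]=f(y\psi)$, where $f(z)=1/(1+e^{-z})$. We convert responses into observations of the form (1) in two ways. Proofs are in Appendix D.

**One response per pair.** When no direction dominates the spectrum, Algorithm 1 can be run on the responses directly.

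**Theorem 7.** *In the setting of Theorem 4, suppose that $\operatorname{tr}\Sigma_c\le2$ and $\|\Sigma_c\|\le\bar\mu$ for all $c$. Fix $M$ with $\|M\|\le\zeta_M$, and take $U_{ki}=2Y_{ki}$. With probability at least $1-2\eta$ over the designs, for all $\|v_k\|\le\zeta$,*
$$\operatorname{err}\le(1+\tau)\,\zeta\sqrt\lambda+\frac{4d}{\sqrt{\kappa nK}}+C(\zeta+\zeta_M)^3\,t^4\,\frac{1+m\bar\mu^{3/2}}\kappa .$$

Fix $\zeta$ and $\zeta_M$, and let the number of users be a sufficiently large polynomial in $d$. The last two terms are negligible in both of the following cases.

- The items are isotropic and $m/d\to\alpha\in(0,1)$. Take $\kappa=d^{3/4}$.
- The items follow (2), with fixed $\sigma\in(0,1]$, $r\ll m\ll d$, and $d^{a}\le m\le r^{3-a}$ for some fixed $a>0$. Take $\kappa=m/t$.

In these cases, one noisy bit per pair attains the minimax error of exact real-valued measurements, including its leading constant.

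**Repeated responses.** For other spectra, we ask each pair $R$ times. Let $S$ count the positive answers and put $H_j=\sum_{i\le j}1/i$. The following standard device goes back to logarithm estimates such as Grassberger's (1988).

**Lemma 8.** *If all measurements satisfy $|\psi|\le z_0$, then $U=H_S-H_{R-S}$ satisfies (1) with $\beta=mz_0f(z_0)^R$ and $\nu^2=2/(Rf(-z_0)^2)$.*

The bound $|\psi|\le z_0$ follows from the probabilistic model of Wang et al. Suppose now that in each cluster, $\delta$ has mean squared distance at most $\sigma^2$ from some $r$-dimensional subspace. The eigenvalues of $\Sigma_c$ after the $r$th then sum to at most $\sigma^2$, so $d_\lambda\le r+\sigma^2/\lambda$. For $m\ge32h^2r$, Theorem 5 with $\lambda=32h^2\sigma^2/m$ gives
$$\operatorname{err}=O\Big(\frac{h\zeta\sigma}{\sqrt m}+\frac d{\sqrt{RmnK}}+\sqrt m\,f(z_0)^R\Big),\tag{3}$$
with a constant depending only on $z_0$. For exact subspaces, $\sigma>0$ may be taken arbitrarily small.

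**Remark 9.** Let $\Pi(A)=(P_cAP_c)_c$ be the restriction map of Wang et al., and suppose that $\|A\|_c\ge\sigma_0\|P_cAP_c\|_{\rm F}$. On exact subspaces this follows from their conditioning assumption on designs. In model (2) it holds with $\sigma_0=1/r$. Then
$$\|\hat M-M\|_{\rm F}\le\frac{\sqrt n}{\sigma_0\,\sigma_{\min}(\Pi)}\,\|\hat M-M\|_{\rm av},$$
so our bounds control their error criterion. Their guarantee requires known, exact subspaces, and it needs order $\varepsilon^{-4}$ responses per user however large the crowd is. On exact subspaces, (3) reaches accuracy $\varepsilon$ with enough users and $O(h^2r\log(hr/\varepsilon))$ responses each.

## 6 Conclusion and future work

With bounded ideal points, the per-user cost of metric learning is the effective dimension of the items at the scale set by the target accuracy. This interpolates between generic and subspace-clustered items and determines the price of approximate subspace structure.

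The lower bounds and exact constants are proved only for Gaussian clusters. For binary responses with a concentrated spectrum, we use repeated comparisons and lose a logarithmic factor. Removing these restrictions remains open, as does finding the exact benefit of choosing queries from a catalog.

## A Auxiliary facts

We use three published inequalities. Below, $g$ and $g'$ are standard Gaussian vectors.

**(F1)** (Laurent and Massart, 2000, Lemma 1.) For $B\succeq0$ and $u>0$, each of the following holds with probability at least $1-e^{-u}$:
$$g^\top Bg\le\operatorname{tr}B+2\sqrt u\|B\|_{\rm F}+2u\|B\|,\qquad g^\top Bg\ge\operatorname{tr}B-2\sqrt u\|B\|_{\rm F}.$$

**(F2)** (Oliveira, 2016, in the matrix form of the arXiv version.) Let $B_1,\dots,B_K$ be i.i.d. positive semidefinite $p\times p$ matrices with $(\mathbb E(x^\top B_1x)^2)^{1/2}\le h_0\,\mathbb E\,x^\top B_1x<\infty$ for all $x$. With probability at least $1-\eta$,
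$$\frac1K\sum_kB_k\succeq\Big(1-Ch_0\sqrt{\frac{p+\log(2/\eta)}K}\Big)\mathbb EB_1 .$$

**(F3)** (Chevet's inequality; Gordon, 1985.) For a standard Gaussian matrix $Z$ and compact sets $\mathcal A,\mathcal B$,
$$\mathbb E\sup_{a\in\mathcal A,b\in\mathcal B}a^\top Zb\le\sup_{\mathcal A}\|a\|\cdot\mathbb E\sup_{\mathcal B}\langle g,b\rangle+\sup_{\mathcal B}\|b\|\cdot\mathbb E\sup_{\mathcal A}\langle g',a\rangle .$$

**Gaussian designs.** Fix one user in a Gaussian cluster $c$, and choose coordinates in which $\Sigma=\Sigma_c=\operatorname{diag}(\mu_j)$. The vectors $\delta$ and $x+x'$ are independent $\mathcal N(0,\Sigma)$, and $\langle\Delta,A\rangle=\delta^\top A(x+x')$. This variable is uncorrelated with $\delta$, so $\|A\|_c=\|\bar A\|_{\rm F}$ for $\bar A=\Sigma^{1/2}A\Sigma^{1/2}$.

Write $D=Z\Sigma^{1/2}$, where $Z$ is a standard Gaussian $m\times d$ matrix with columns $z_j$. Then
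$$G:=DD^\top=\sum_j\mu_jz_jz_j^\top,\qquad LA\mid Z\sim\mathcal N(0,T),\qquad T=\operatorname{diag}(T_i),\quad T_i=\|\bar AZ^\top e_i\|^2 .\tag{4}$$
By (F1) and conditioning on $Z$, for $q\ge1$,
$$\|T_i^{1/2}\|_{L^q}\le C\sqrt q\,\|A\|_c,\qquad\|(LA)_i\|_{L^q}\le Cq\,\|A\|_c .\tag{5}$$
Also, $\mathbb E(LA)_i^4=3\,\mathbb ET_i^2\le9\|A\|_c^4$.

## B Proofs for Section 3

The main step controls the inverse Gram matrix without any condition on the spectrum.

**Lemma B.1.** *Let $q\ge1$ be an integer and $\kappa=d_\lambda(\Sigma)-m\ge18q$. Then $G$ is almost surely invertible, and*
$$\big\|(\lambda\operatorname{tr}G^{-1}-1)_+\big\|_{L^{2q}}\le\frac{8q}\kappa,\qquad\big\|\lambda^2\operatorname{tr}G^{-2}\big\|_{L^q}\le\frac5\kappa .$$

*Proof.* Invertibility follows from $\operatorname{rank}\Sigma>m$. Rescale so that $\lambda=1$. Put $s_j=\mu_j/(1+\mu_j)$, so that $\sum_js_j=m+\kappa$. Fix $\gamma>0$, and let $W=(G+\gamma I)^{-1}$ and $\theta_l=\operatorname{tr}W^l$, with $\theta_0=m$. For $l\ge0$,
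$$\sum_j\mu_jz_j^\top W^{l+1}z_j=\operatorname{tr}(GW^{l+1})\le\theta_l .\tag{6}$$
Since $s_j+s_j\mu_j=\mu_j$, the same upper bound holds with $\mu_j$ replaced by $s_j$ or by $s_j\mu_j$.

The derivative of $W$ with respect to $z_j$ in direction $y$ is $-\mu_jW(yz_j^\top+z_jy^\top)W$. Consequently,
$$\begin{aligned}
\nabla_j\theta_l&=-2l\mu_jW^{l+1}z_j,\\
\operatorname{div}_j(Wz_j)&=\theta_1-\mu_j\big(\theta_1z_j^\top Wz_j+z_j^\top W^2z_j\big),\\
\operatorname{div}_j(W^2z_j)&=\theta_2-\mu_j\big(\theta_2z_j^\top Wz_j+\theta_1z_j^\top W^2z_j+2z_j^\top W^3z_j\big).
\end{aligned}$$
We apply $\mathbb E\langle z_j,F_j\rangle=\mathbb E\operatorname{div}_jF_j$ twice and sum over $j$. Since $\|W\|\le1/\gamma$, the fields used and their derivatives have polynomial growth.

*The first trace.* Let $X=(\theta_1-1)_+$, $l=2q$, and $F_j=s_jX^lWz_j$. Put $b=\sum_js_jz_j^\top Wz_j\ge0$. By (6), $\sum_js_j\mu_jz_j^\top Wz_j\le m-b$. Therefore
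$$\mathbb E[bX^l]\ge\mathbb E\big[(\kappa+b-1)\theta_1X^l\big]-2l\,\mathbb E\big[\theta_2X^{l-1}\big].$$
On $\{X>0\}$, we have $\theta_1=1+X$, so $b\theta_1\ge b$ and $\theta_2\le(1+X)^2$. Hence
$$(\kappa-1)\,\mathbb E[X^l+X^{l+1}]\le2l\,\mathbb E[X^{l-1}+2X^l+X^{l+1}].$$
As $\kappa-1\ge2l$, it follows that $(\kappa-1-4l)\,\mathbb EX^l\le2l\,\mathbb EX^{l-1}$. Hölder's inequality gives
$$\|X\|_{L^{2q}}\le\frac{4q}{\kappa-1-8q}\le\frac{8q}\kappa .$$
In particular, $\|\theta_1\|_{L^{2q}}\le3/2$.

*The second trace.* Take $F_j=s_j\theta_2^{q-1}W^2z_j$. By (6),
$$\mathbb E[\theta_1\theta_2^{q-1}]\ge\mathbb E\big[((\kappa-2)\theta_2-\theta_1^2)\,\theta_2^{q-1}\big]-4(q-1)\,\mathbb E[\theta_4\theta_2^{q-2}].$$
Using $\theta_4\le\theta_2^2$ and Hölder's inequality, we get
$$(\kappa-4q)\|\theta_2\|_{L^q}\le\|\theta_1+\theta_1^2\|_{L^q}\le15/4 .$$
Thus $\|\theta_2\|_{L^q}\le5/\kappa$. Let $\gamma\downarrow0$ and apply monotone convergence to both bounds. ∎

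**Proof of Theorem 2.** Fix one user in cluster $c$. Appending independent comparisons only adds constraints on the shift. Keeping $t$ fixed, we may therefore assume that both $m$ and $\kappa=d_\lambda(\Sigma_c)-m$ are at least $C_1\tau^{-2}t^4$, with $C_1$ as large as needed. We still have $m<d$.

If $\|A\|_c=0$, take $w=0$. Otherwise put $a=LA/\|A\|_c$ and $B=\lambda G^{-1}$. The vector $w=-D^\top G^{-1}LA$ satisfies $Dw=-LA$ and
$$\|w\|^2=\frac{\|A\|_c^2}\lambda\,a^\top Ba .$$
It suffices to prove $a^\top Ba\le1+\tau$. Let $T$ denote the conditional covariance (4) of the normalized vector $a$. We use four estimates.

1. By Lemma B.1 with $q=t$ and Markov's inequality, except with probability $2e^{-t}$,
$$\operatorname{tr}B\le1+8et/\kappa,\qquad\|B\|_{\rm F}^2\le5e/\kappa .$$
2. The law of $B$ is orthogonally invariant. Given its spectrum, $B_{ii}$ is distributed as $g^\top Bg/\|g\|^2$ for an independent $g$. By (F1), except with probability $2me^{-t}$,
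$$\max_iB_{ii}\le\frac{\operatorname{tr}B+4t\|B\|_{\rm F}}{m-2\sqrt{mt}} .$$
3. By (F1), except with probability $(m+1)e^{-t}$,
$$\max_iT_i\le5t,\qquad\sum_iT_i\le m+2\sqrt{mt}+2t .$$
4. By (F1) conditionally on $Z$, except with probability $e^{-t}$,
$$a^\top Ba\le\sum_iT_iB_{ii}+4t\,\|B\|_{\rm F}\max_iT_i .$$

Together these give
$$a^\top Ba\le1+C\big(t^2/\sqrt\kappa+\sqrt{t/m}\big)\le1+\tau .$$
The total failure probability is at most $(3m+4)e^{-t}\le7de^{-t}\le\eta/(nK)$. A union bound over the users finishes the proof. ∎

**Proof of Proposition 3.** Let $B=\Sigma(\Sigma+\lambda I)^{-1}$. Then $\Sigma\succeq\lambda B$, $\|B\|\le1$ and $\|B\|_{\rm F}^2\le\operatorname{tr}B=d_\lambda$. For a set $J$ of at most $2m$ items, write the matrix with these items as rows as $X_J=Z_J\Sigma^{1/2}/\sqrt2$.

There are at most $N^{2m}$ nonempty such sets. For each, apply (F1) on a $1/4$-net of the unit sphere of $\mathbb R^J$, of size at most $9^{2m}$. Take $u=2m\log(9N)+\log(2/\eta)$. With probability at least $1-\eta$, for all $J$,
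$$\|Z_JBZ_J^\top-d_\lambda I\|\le4\sqrt{d_\lambda u}+4u\le d_\lambda/2 .$$
On this event, $X_JX_J^\top\succeq(\lambda d_\lambda/4)I$.

Let $J$ consist of the items in the design, and fix a catalog item $x_0$. Let $w$ be the least-norm solution of
$$\langle x,w\rangle=x_0^\top Ax_0-x^\top Ax\qquad(x\in J).$$
Its norm is at most $2\sqrt{2m}\operatorname{osc}(A)/\sqrt{\lambda d_\lambda}$. Subtracting the equations for the two items of each pair gives $LA+Dw=0$. ∎

## C Proofs for Section 4

Put $W_k=(D_kD_k^\top+\gamma I)^{-1}$. For every $a\in\mathbb R^m$,
$$a^\top W_ka=\min_w\big\{\|w\|^2+\gamma^{-1}\|a-D_kw\|^2\big\}.\tag{7}$$
Thus $\hat M$ minimizes $\sum_k\|W_k^{1/2}(U_k-L_kA)\|^2$. Define
$$Q(A)^2=\sum_k\|W_k^{1/2}L_kA\|^2 .$$
With $E=\hat M-M$, the normal equations give
$$Q(E)^2=\sum_k\langle W_kL_kE,\ D_kv_k+\xi_k+b_k\rangle .$$

We have $\|W_k^{1/2}D_k\|\le1$. The vectors $(W_k^{1/2}L_kA)_k$ form a subspace of dimension at most $d^2$ that depends only on the designs. Let $\Xi$ be the norm of the projection of $(W_k^{1/2}\xi_k)_k$ onto it. Then
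$$Q(E)^2\le Q(E)\big(\zeta\sqrt{nK}+\Xi\big)+\sum_k\langle W_kL_kE,b_k\rangle,\qquad\mathbb E\,\Xi^2\le\frac{\nu^2d^2}\gamma .\tag{8}$$
It remains to bound $Q$ from below and to control the last sum.

### C.1 Gaussian clusters

**Lemma C.1.** *If $0<\kappa\le m-d_\lambda(\Sigma_c)$ and $\gamma=\lambda\kappa$, then for a user in the Gaussian cluster $c$,*
$$\mathbb E\|W^{1/2}LA\|^2\ge\Big(1-\frac{4\log(2m)}\kappa\Big)\frac{\|A\|_c^2}\lambda .$$

*Proof.* Dividing $G$ and $\gamma$ by $\lambda$, and keeping $\bar A$ in (4) fixed, we may assume $\lambda=1$. Let $W^{(j)}=(G-\mu_jz_jz_j^\top+\kappa I)^{-1}$, which is independent of $z_j$. The matrix $W^{(j)}-W$ is positive semidefinite of rank at most one, so its trace is at most $1/\kappa$.

Put $u=\mathbb E\operatorname{tr}W+1/\kappa$ and $q_j=z_j^\top W^{(j)}z_j$. Then $\mathbb Eq_j\le u$. The Sherman–Morrison formula and Jensen's inequality give
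$$m+1-\kappa u=\mathbb E\operatorname{tr}(GW)=\sum_j\mathbb E\frac{\mu_jq_j}{1+\mu_jq_j}\le\sum_j\frac{\mu_ju}{1+\mu_ju}.$$
If $u<1$, the left side exceeds $m-\kappa$, while the right side is at most $d_1\le m-\kappa$. So $u\ge1$, that is, $\mathbb E\operatorname{tr}W\ge1-1/\kappa$.

Changing the sign of one column of $Z$ does not change $W$. Cross terms therefore vanish, and (4) gives
$$\mathbb E\|W^{1/2}LA\|^2=\mathbb E\sum_iT_iW_{ii}=\sum_j(\bar A^2)_{jj}\,\mathbb E\sum_iZ_{ij}^2W_{ii}.$$
For each $j$,
$$\mathbb E\sum_iZ_{ij}^2W_{ii}\ge\mathbb E\operatorname{tr}W^{(j)}-\frac{\mathbb E\max_iZ_{ij}^2}\kappa\ge1-\frac{1+4\log(\sqrt2m)}\kappa .$$
The last step uses $\mathbb Ee^{Z_{ij}^2/4}=\sqrt2$. Finally, $1+4\log(\sqrt2m)\le4\log(2m)$ and $\operatorname{tr}\bar A^2=\|A\|_c^2$. ∎

**Lemma C.2.** *In a Gaussian cluster $c$, with probability at least $1-5^pe^{-K}$, for all $A$,*
$$\sum_{k\in c}\|W_kL_kA\|_\infty\le CK\gamma^{-1}\log(2m)\,\|A\|_c .$$

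*Proof.* Fix $A$ with $\|A\|_c=1$. Given $Z$, each coordinate of $WLA$ is centered Gaussian with variance at most $\gamma^{-2}\max_iT_i$. Apply the standard bound for a maximum of sub-Gaussian variables twice, the second time with (5). For $q\ge1$, this gives
$$\big\|\,\|WLA\|_\infty\big\|_{L^q}\le C\gamma^{-1}\sqrt{q\log(2m)}\,\big\|\max_iT_i^{1/2}\big\|_{L^q}\le C\gamma^{-1}q\log(2m).$$
Hence $\mathbb E\exp(\|WLA\|_\infty/B_0)\le2$ for $B_0=C\gamma^{-1}\log(2m)$. By Markov's inequality, the sum over $K$ independent users exceeds $2KB_0$ with probability at most $e^{-K}$.

This sum is a seminorm in $A$, and it vanishes wherever $\|\cdot\|_c$ does. The quotient space has dimension at most $p$, so its unit sphere has a $1/2$-net of size at most $5^p$. A union bound over the net proves the claim, at the cost of a factor of two. ∎

**Proof of Theorem 4.** The variable $\|W^{1/2}LA\|^2$ is at most $\|LA\|^2/\gamma$, so its $L^2$ norm is at most $3m\|A\|_c^2/\gamma$. By Lemma C.1, (F2) applies to the operators $L_k^*W_kL_k$ of each cluster with $h_0=6m/\kappa$. The hypotheses on $K$ and $\kappa$ then imply that, with probability at least $1-\eta/2$,
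$$\|A\|_{\rm av}\le(1+\tau)\sqrt{\frac\lambda{nK}}\;Q(A)\qquad\text{for all }A.\tag{9}$$

With probability at least $1-\eta/2$, Lemma C.2 holds in every cluster. Then
$$\sum_k\langle W_kL_kE,b_k\rangle\le C\beta nK\gamma^{-1}\log(2m)\|E\|_{\rm av}\le C\beta\gamma^{-1}\log(2m)\sqrt{\lambda nK}\;Q(E).$$
Insert this in (8) and use (9) again:
$$\|E\|_{\rm av}\le(1+\tau)\sqrt\lambda\Big(\zeta+\frac\Xi{\sqrt{nK}}\Big)+\frac{C\beta\lambda\log(2m)}\gamma .$$
Take $L^2$ norms and substitute $\gamma=\lambda\kappa$. Both events depend only on the designs, which gives the stated uniformity. ∎

**Proof of Corollary 6.** For the upper bound, use Theorem 4 with $\kappa=\omega$, $\beta=\nu=0$ and $\lambda=\lambda(m-\omega)$. If this value is zero, the theorem applies for every $\lambda>0$, and we let $\lambda\downarrow0$.

For the lower bound, assume that $\lambda=\lambda(m+\omega)>0$. Let $A$ be the positive multiple of $I$ with $\|A\|_c=(1-\tau)\zeta\sqrt\lambda$. This norm is the same in every cluster. Choose $M\succ A$. By Theorem 2, the two metrics $M\pm A$ can produce identical data. They are at distance $2\|A\|_{\rm av}$, so every estimator errs by at least $\|A\|_{\rm av}$ on one of them. ∎

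### C.2 General clusters

**Proof of Theorem 5.** Fix a cluster $c$, one of its users, and $A$. Let $a=LA$, and define
$$\rho(w)=\mathbb E(a_1-\langle\delta_1,w\rangle)^2,\qquad\mathcal K=\min_w\{\|w\|^2+\rho(w)/\lambda\}\ge\|A\|_c^2/\lambda .$$
Let $V_i$ be the minimum in (7) for the first $i$ comparisons, and let $\hat w_i$ attain it. Put $V_0=0$ and $\hat w_0=0$. The rank-one update formula gives
$$V_i-V_{i-1}=\gamma^{-1}(1-\ell_i)\big(a_i-\langle\delta_i,\hat w_{i-1}\rangle\big)^2,\qquad\ell_i=\delta_i^\top\Big(\gamma I+\sum_{j\le i}\delta_j\delta_j^\top\Big)^{-1}\delta_i\in[0,1].$$
By exchangeability and concavity of $B\mapsto\operatorname{tr}B(B+\gamma I)^{-1}$,
$$\mathbb E\ell_i\le d_{\gamma/i}(\Sigma_c)/i\le d_\lambda(\Sigma_c)/i .$$

Let $\mathbb E_{i-1}$ condition on the first $i-1$ pairs, and put $\pi_i=(1-h\sqrt{\mathbb E_{i-1}\ell_i})_+\in[0,1]$. Cauchy–Schwarz, the moment condition and $\ell_i^2\le\ell_i$ give
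$$\mathbb E_{i-1}(V_i-V_{i-1})\ge\pi_i\,\rho(\hat w_{i-1})/(m\lambda).$$
Also, $V_m\ge V_{i-1}\ge\pi_i\|\hat w_{i-1}\|^2$. Sum the first inequality over $i$, average the second, and add:
$$2\,\mathbb EV_m\ge\frac{\mathcal K}m\sum_i\mathbb E\pi_i\ge\mathcal K\Big(1-2h\sqrt{d_\lambda(\Sigma_c)/m}\Big)\ge\frac{\mathcal K}2 .$$
On the other hand, inserting the minimizer of $\mathcal K$ in (7) shows that $\|V_m\|_{L^2}\le h\mathcal K$.

Since $V_m=\|W^{1/2}LA\|^2$, (F2) applies in each cluster with $h_0=4h$. With probability at least $1-\eta$,
$$Q(A)^2\ge\frac{nK}{8\lambda}\|A\|_{\rm av}^2\qquad\text{for all }A .$$
The last sum in (8) is at most $Q(E)\beta\sqrt{nK/\gamma}$, because $\|b_k\|\le\|b_k\|_1$. Substituting $\gamma=m\lambda$ and using $\sqrt8<3$ proves the theorem. ∎

## D Proofs for Section 5

**Proof of Theorem 7.** We have $\mathbb E[2Y]=2\tanh(\psi/2)$ and $|2\tanh(\psi/2)-\psi|\le|\psi|^3/12$. Thus (1) holds with $\nu=2$ and $\beta=\max_k\|\psi_k\|_3^3/12$.

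Apply (F3) to the unit $\ell_{3/2}$ ball and the image of the Euclidean unit ball under $\Sigma_c^{1/2}$. This gives
$$\mathbb E\sup_{\|v\|\le1}\|D_kv\|_3\le\sqrt2+C\sqrt{\bar\mu}\,m^{1/3}.$$
The supremum is $\sqrt{\bar\mu}$-Lipschitz in $Z$. It therefore exceeds its mean by more than $\sqrt{2\bar\mu t}$ with probability at most $e^{-t}$.

Next, $\|M\|_c\le\|\Sigma_c^{1/2}\|\,\|M\|\,\|\Sigma_c^{1/2}\|_{\rm F}\le\zeta_M\sqrt{2\bar\mu}$. By (5), each coordinate of $L_kM$ has absolute value at most $Ct\zeta_M\sqrt{\bar\mu}$, except with probability $e^{-t}$.

Take a union bound over these $(m+1)nK$ events. With probability at least $1-\eta$, for every user and all $\|v_k\|\le\zeta$,
$$\|\psi_k\|_3\le C(\zeta+\zeta_M)\big(1+t\sqrt{\bar\mu}\,m^{1/3}\big).$$
Hence $\beta\le C(\zeta+\zeta_M)^3t^3(1+m\bar\mu^{3/2})$. Apply Theorem 4, using $\log(2m)\le t$. ∎

**Proof of Lemma 8.** Put $u=f(\psi)$. From $H_j=\int_0^1(1-x^j)(1-x)^{-1}dx$ and the binomial generating function,
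$$\mathbb EH_S=\int_0^u\frac{1-(1-x)^R}x\,dx .$$
Since $\int_{1-u}^u dx/x=\psi$, we obtain
$$|\mathbb EU-\psi|=\Big|\int_{1-u}^u\frac{(1-x)^R}x\,dx\Big|\le z_0f(z_0)^R .$$
Summing over the $m$ pairs gives the value of $\beta$.

Changing one answer changes $U$ by $(S'+1)^{-1}+(R-S')^{-1}$, where $S'\sim\operatorname{Bin}(R-1,u)$ counts the other positive answers. Moreover,
$$\mathbb E(S'+1)^{-2}\le\mathbb E\frac2{(S'+1)(S'+2)}\le\frac2{R^2u^2}.$$
The same bound holds for $\mathbb E(R-S')^{-2}$ with $1-u$ in place of $u$. The Efron–Stein inequality now gives
$$\operatorname{Var}U\le Ru(1-u)\cdot\frac8{R^2f(-z_0)^2}\le\frac2{Rf(-z_0)^2}.\qquad∎$$
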